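# Hidden outliers: A sharp law for robust matrix completion with an overestimated rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming methods for robust matrix completion (RMC) take two inputs that are rarely known: the rank and the number of corrupted entries. It is natural to overestimate the first, and to search for the least value of the second at which the retained entries can be fitted exactly. The surplus rank then absorbs some outliers, so the search undercounts them. In this paper we determine by how much. Consider a sparsely sampled incoherent $n_1\times n_2$ matrix, $n_1\ge n_2$, in which a random fraction $\alpha$ of the observations is corrupted. We prove that $s$ surplus dimensions hide $(1+o(1))\,c_s(\alpha)\,n_1$ outliers, for an explicit constant $c_s(\alpha)$. It does not depend on the true rank, the condition number, the sampling rate or the size of the outliers. One surplus dimension hides $\alpha(1-\alpha)^{(1-\alpha)/\alpha}n_1\approx\alpha n_1/e$ outliers, whereas many hide about $\alpha n_1$ each. In addition, we show that every hidden outlier has leverage one in the Gauss–Newton system. This yields a corrected count that is exact at every overestimated rank.

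## 1 Introduction

Low rank models are routinely fitted to data that are both incomplete and contaminated. Often the contamination is itself of interest, as when one wishes to know how many ratings are fraudulent or how many sensor readings are faulty.

We consider the robust matrix completion (RMC) problem. A matrix $X=L^*+S^*\in\mathbb R^{n_1\times n_2}$ is observed on a set $\Omega$. Here $L^*$ has rank $r$, and $S^*$ is nonzero on an unknown set $\Lambda_*\subseteq\Omega$ of unknown size $k^*$. Given an input rank $\hat r$ and a budget $k$, the trimmed least squares problem is

$$\min\Big\{\sum_{(i,j)\in\Omega\setminus\Lambda}(UV^\top-X)_{ij}^2\ :\ U\in\mathbb R^{n_1\times\hat r},\ V\in\mathbb R^{n_2\times \hat r},\ \Lambda\subseteq\Omega,\ |\Lambda|=k\Big\}.\tag{1}$$

We call $(U,V,\Lambda)$ an *exact fit* if the sum vanishes. We denote by $k(\hat r)$ the least budget that admits an exact fit.

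**Related work.** Removing suspected outliers underlies several RMC methods (Yan et al., 2013; Yi et al., 2016). Our starting point is RGNMR, a Gauss–Newton method for (1) due to Vaknin Laufer and Nadler (2025). In their simulations it tolerates an input rank $\hat r=r+s$ with $s>0$. It also estimates $k^*$ by a binary search over $k$, which looks for the budget beyond which the trimmed set keeps changing. They attribute these changes to residuals that have dropped to the level of rounding errors. Thus, the threshold that such a search would detect with a global solver for (1) is $k(\hat r)$.

Overparameterization has mostly been studied for the $\ell_1$ loss. With enough Gaussian measurements of a positive semidefinite matrix, the global minimizers are unaffected by it (Ding et al., 2021). With entrywise observations, one surplus dimension can destroy the local optimality of the truth (Ma and Fattahi, 2023; see also Gong et al., 2026). Ashraphijuo et al. (2018) gave conditions on $\Omega$ under which generic outliers can be identified when the rank is known.

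**Limitations of existing results.** These works show that a surplus rank can fit outliers, but not how many. Define the number of *hidden outliers* as

$$h_s=k^*-k(r+s).$$

Suppose entries are observed with probability $p$ and corrupted at rate $\alpha$. Overwriting $s$ columns of $L^*$ hides about $\alpha psn_1$ outliers, and counting parameters gives $h_s\le(r+s)(n_1+n_2)$. These bounds differ by a factor larger than $1/(\alpha p)$. This raises two questions: *(i) How many outliers can a surplus rank hide? (ii) Can $k^*$ still be read from the exact fits when the rank is overestimated?*

**Our contributions.** We answer both questions. Theorem 3.1 gives $h_s$ with its sharp constant. For fixed rank and incoherence, it covers all $s$ up to the number of observations per row, apart from logarithmic factors. The lower bound is a short construction. The main work is to prove that no matrix of rank $r+s$ does better, including matrices that alter $L^*$ or give up clean entries. Theorem 3.2 shows that the hidden outliers of any exact fit are exposed by its leverage scores.

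## 2 Hiding outliers in a surplus rank

Let $\Omega^{\rm in}=\Omega\setminus\Lambda_*$ be the set of inliers. For a set $E$ of entries, write $E_{(i,\cdot)}=\{j:(i,j)\in E\}$, and similarly $E_{(\cdot,j)}$. For a matrix $B$ with rows $B_j$, let $\operatorname{rk}_B(W)$ be the rank of $\{B_j:j\in W\}$.

The outliers that a matrix $L$ fits, and the inliers that it misses, are

$$\Gamma(L)=\{\omega\in\Lambda_*:L_\omega=X_\omega\},\qquad\Delta(L)=\{\omega\in\Omega^{\rm in}:L_\omega\ne L^*_\omega\}.$$

Since $L$ differs from $X$ at $k^*-|\Gamma(L)|+|\Delta(L)|$ observed entries,

$$h_s=\max_{\operatorname{rank}L\le r+s}\big(|\Gamma(L)|-|\Delta(L)|\big).\tag{2}$$

The following procedure builds a competitor to $L^*$. It uses $L^*$ and $S^*$, so it is an existence argument rather than an estimator.

> **Algorithm 1.** Input: $L^*,S^*,\Omega$ and a matrix $B\in\mathbb R^{n_2\times s}$.
>
> For each row $i$:
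> 1. Choose a basis among $\{B_j:j\in\Omega^{\rm in}_{(i,\cdot)}\}$, and extend it by vectors $\{B_j:j\in H_i\}$ to a basis among $\{B_j:j\in\Omega_{(i,\cdot)}\}$.
> 2. Choose $Z_i\in\mathbb R^s$ orthogonal to the first basis, with $\langle Z_i,B_j\rangle=S^*_{ij}$ for $j\in H_i$.
>
> Return $L=L^*+ZB^\top$.

The output misses no inlier, and fits the outliers indexed by the sets $H_i$. Hence

$$h_s\ \ge\ \Phi^{\rm row}(B):=\sum_{i=1}^{n_1}\Big[\operatorname{rk}_B\big(\Omega_{(i,\cdot)}\big)-\operatorname{rk}_B\big(\Omega^{\rm in}_{(i,\cdot)}\big)\Big].\tag{3}$$

Let $B^{(m)}$ have rows $(1,j,\dots,j^{s-1})$ for $j\le m$, and zero rows otherwise. For this choice, each term of (3) has mean

$$\mathbb E\min\{s,\mathrm{Bin}(m,p)\}-\mathbb E\min\{s,\mathrm{Bin}(m,(1-\alpha)p)\}.\tag{4}$$

If $m$ is small, few rows have an outlier in the first $m$ columns. If $m$ is large, the inliers in those columns force $Z_i=0$. Optimizing $x=mp$ in the Poisson limit leads to the constant

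$$c_s(\alpha)=\max_{x>0}\big[\psi_s(x)-\psi_s((1-\alpha)x)\big],\qquad\psi_s(x)=\mathbb E\min\{s,\mathrm{Poi}(x)\}.\tag{5}$$

The maximum is attained, as the bracket tends to zero at $0$ and at $\infty$. Since $\psi_1(x)=1-e^{-x}$, we have $c_1(\alpha)=\alpha(1-\alpha)^{(1-\alpha)/\alpha}$.

### 2.1 Exposing the hidden outliers

At an exact fit $(U,V,\Lambda)$, a Gauss–Newton step solves a linear least squares problem with design map

$$(\dot U,\dot V)\mapsto\big(\dot UV^\top+U\dot V^\top\big)\big|_{\Omega\setminus\Lambda}.\tag{6}$$

The *leverage* of a retained entry is the corresponding diagonal element of the orthogonal projector onto the range of (6). It equals one exactly when the indicator of that entry lies in the range. Let $\Lambda^{\rm lev}$ be the set of retained entries of leverage one. Then $|\Lambda^{\rm lev}|\le\hat r(n_1+n_2)$, since the range has at most this dimension. We define the *corrected count* of the fit as $|\Lambda|+|\Lambda^{\rm lev}|$. It can be computed from the fit alone.

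## 3 Theoretical guarantees

**Notations.** Throughout, $n_1\ge n_2$, and $d=pn_2$ is the expected number of observations in a row. We write $\|A\|_0$ for the number of nonzero entries of $A$, and $A_{I,J}$ for its submatrix with rows $I$ and columns $J$. Logarithms are natural.

**Assumptions.** We make three assumptions.

**Assumption 1.** The fixed matrix $L^*$ has rank $r\ge1$ and is $\mu$-incoherent. That is, in its SVD $U_*\Sigma V_*^\top$, the rows of $U_*$ and $V_*$ have squared norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively.

**Assumption 2.** Each entry is observed independently with probability $p$. Each observed entry is corrupted independently with probability $\alpha$.

**Assumption 3.** Given $\Omega$ and $\Lambda_*$, the values $(S^*_\omega)_{\omega\in\Lambda_*}$ have a joint density.

Random corruption of this kind is standard (Candès et al., 2011). Assumptions 2 and 3 cover the Bernoulli version of the model simulated by Vaknin Laufer and Nadler (2025).

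**Main theorems.** Our first theorem states that Algorithm 1 with the best $B^{(m)}$ is asymptotically optimal.

**Theorem 3.1.** *For all $\alpha,\epsilon\in(0,1)$ there is a constant $C=C(\alpha,\epsilon)$ for which the following holds. Let Assumptions 1–3 hold, let $s\ge1$ and $d\ge3$, and suppose that*

$$d\ge C\mu^2r^2(r+s)\log^3d\qquad\text{and}\qquad p\le s/C.\tag{7}$$

*Then with probability at least $1-Ce^{-n_1/C}$,*

$$(1-\epsilon)\,c_s(\alpha)\,n_1\ \le\ k^*-k(r+s)\ \le\ (1+\epsilon)\,c_s(\alpha)\,n_1 .$$

Our second theorem states that the corrected count has no such bias.

**Theorem 3.2.** *(i) Let $L^*$, $\Omega$ and $\Lambda_*$ be arbitrary, and let Assumption 3 hold. Almost surely, every exact fit, of any rank and budget, satisfies $\Lambda_*\subseteq\Lambda\cup\Lambda^{\rm lev}$. In particular, its corrected count is at least $k^*$.*

*(ii) Let Assumptions 1–3 hold with $(1-\alpha)d\ge C_0\mu r\log n_1$, for a large enough absolute constant $C_0$. With probability at least $1-3n_1^{-2}$, the following holds for all $\hat r\ge r$. The least corrected count of an exact fit with input rank $\hat r$ equals $k^*$, and every fit attaining it has $\Lambda\cup\Lambda^{\rm lev}=\Lambda_*$.*

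**Remark 3.1.** By Lemma A.5, $\alpha s/e\le c_s(\alpha)\le\alpha s$, and $c_s(\alpha)/(\alpha s)\to1$ as $s\to\infty$. Since $k^*\approx\alpha dn_1$, the hidden *fraction* of the outliers lies between about $s/(ed)$ and $s/d$. Observing more entries lowers this fraction, but not the hidden number.

**Remark 3.2.** The first condition in (7) involves neither $\log n_1$ nor the condition number. Its dependence on $s$ is optimal up to the logarithms, because $h_s\le k^*$. The second condition says that $p$ is small or $s$ is large. It cannot be dropped: for $p=s=1$, overwriting a column hides about $\alpha n_1>c_1(\alpha)n_1$ outliers.

**Remark 3.3.** The analyzed variant of RGNMR bounds the squared row norms of the two factors by $3\mu r\sigma_1^*/n_1$ and $3\mu r\sigma_1^*/n_2$, where $\sigma_1^*=\|L^*\|_{op}$. Such bounds do not prevent hiding. Suppose, as in the simulations of that work, that $\max|S^*_{ij}|\le\max|L^*_{ij}|$. The right side is at most $\mu r\sigma_1^*/\sqrt{n_1n_2}$. For $s=1$ the vector $B^{(m)}$ is binary, and each $Z_i$ can be taken to be zero or an entry of $S^*$. Append the columns $Z/\zeta$ and $\zeta B^{(m)}$, with $\zeta^2=\mu r\sigma_1^*/n_2$, to $U_*\Sigma^{1/2}$ and $V_*\Sigma^{1/2}$. The resulting factors satisfy both bounds.

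**Comparison to other results.** We know of no earlier estimate of $h_s$ beyond the elementary ones in Table 1.

| Argument | Number of hidden outliers |
|---|---|
| Overwriting $s$ columns | at least about $\alpha psn_1$ |
| Counting parameters | at most $(r+s)(n_1+n_2)$ |
| Theorem 3.1 | $(1\pm\epsilon)\,c_s(\alpha)\,n_1$ |

*Table 1: Bounds on $h_s$.*

The function $k(\hat r)$ is the rigidity, in the sense of Valiant (1977), of a partially observed matrix. The closest quantitative results concern the minrank of random graphs (Golovnev et al., 2018; Alon et al., 2020). For most densities, they give up to a constant factor the least rank of a matrix that has a nonzero diagonal and vanishes on a random set. From these works we borrow the use of sparse bases together with zero-pattern counts. The sharp constant needs two further ingredients: a decomposition of every competitive fit (Lemma A.2), and an extremal inequality for the rank of a random subset of vectors (Lemma A.4).

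Theorem 3.2(i) is an application of the classical link between algebraic independence and Jacobians. Király et al. (2015) developed this link for matrix completion without outliers.

## 4 Numerical values

We ran no simulations. This section evaluates the formulas above.

The derivative $\psi_s'(x)=\mathbb P(\mathrm{Poi}(x)<s)$ is decreasing. Hence $\alpha a_s\le c_s(\alpha)\le\alpha a_s/(1-\alpha)$, where $a_s=\max_x x\,\mathbb P(\mathrm{Poi}(x)<s)$.

| $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_s$ | 0.368 | 0.840 | 1.371 | 1.942 | 2.544 |

These numbers are the throughputs of slotted ALOHA when the receiver can decode up to $s$ simultaneous packets (see Ghez et al., 1988). Rows play the role of time slots, and observed entries that of packets. Note that five surplus dimensions hide almost seven times as many outliers as one.

In the overparameterization experiment of Vaknin Laufer and Nadler (2025), $n_1=3200$, $\alpha=0.05$ and $p\approx0.17$. With $s=1$ and $m=6$, formula (4) gives about 66 hidden outliers in expectation. The limiting formula gives $c_1(\alpha)n_1\approx60$.

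## 5 Limitations and future research

Our theorems concern the global optima of (1), and not the iterates of an algorithm. They are therefore compatible with the reported success of the binary search under overparameterization. They show that an explanation of this success must use the dynamics of RGNMR, since a global solver would undercount.

We do not determine the constant when $s$ is proportional to $d$, or when $p$ and $s$ are both fixed. We do not claim that the dependence on $\mu$ and $r$ in (7) is optimal. Finally, we treat exact fits only. With additive noise one would threshold the leverages below one, and we have no guarantee for that procedure.

## Appendix A. Proofs of Theorems 3.1 and 3.2

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the entries of $L^*$. It is countable. Hence, by Assumption 3, the values $(X_\omega)_{\omega\in\Lambda_*}$ are almost surely algebraically independent over $\mathbb K$. We work on this event. For every $L$ of rank at most $r+s$ it implies

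$$|\Gamma(L)|\le\operatorname{trdeg}_{\mathbb K}\mathbb K(L_\omega:\omega\in\Omega)\le 2(r+s)n_1.\tag{8}$$

### A.1 Auxiliary lemmas for Theorem 3.1

The lemmas use Assumptions 1–3 and are proved in Appendix B. The first shows that a competitive fit differs from $L^*$ in few entries.

**Lemma A.1.** *Let $d\ge50$, and let $\theta>0$ satisfy $(1-\alpha)\theta^2d\ge192(r+s)\log d$. With probability at least $1-4e^{-n_1}$, every $L$ with $\operatorname{rank}L\le r+s$ and $|\Delta(L)|\le2(r+s)n_1$ satisfies $\|L-L^*\|_0\le\theta^2n_1n_2$.*

For a matrix $A$ with $n_1$ rows, define $\Phi^{\rm col}(A)$ as in (3), with the columns of $\Omega$ in place of its rows. Call a matrix *thin* if it has at most $s$ columns and at most $\theta n_1$ nonzero rows. The second lemma is deterministic. It bounds the gain of any sparse modification of $L^*$ by those of two runs of Algorithm 1, one on the rows and one on the columns, which share the surplus rank.

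**Lemma A.2.** *Let $\mu r\theta\le1/3$, $\operatorname{rank}L\le r+s$ and $\|L-L^*\|_0\le\theta^2n_1n_2$. There are thin matrices $A$ and $B$, with $n_1$ and $n_2$ rows, such that $\operatorname{rank}A+\operatorname{rank}B\le s$ and*

$$|\Gamma(L)|-|\Delta(L)|\le\Phi^{\rm col}(A)+\Phi^{\rm row}(B)+8\theta(r+s)n_1.$$

These matrices depend on the data, so we need a uniform bound. For any matrix $A$, let

$$g(A)=\mathbb E\big[\operatorname{rk}_A(W)-\operatorname{rk}_A(W^{\rm in})\big].$$

Here $W$ contains each row index independently with probability $p$, and $W^{\rm in}$ keeps each element of $W$ independently with probability $1-\alpha$.

**Lemma A.3.** *Let $d\ge\max\{50,s\}$, $1/d\le\theta\le1$, $\delta\in(0,1)$ and $n_1\ge2/\delta^2$.*

*(a) If $12\,\theta\log d\le\delta^2$, then with probability at least $1-3e^{-\delta^2n_1}$, all thin $A,B$ satisfy*

$$\Phi^{\rm col}(A)\le(\alpha\operatorname{rank}A+\delta s)n_1,\qquad\Phi^{\rm row}(B)\le(\alpha\operatorname{rank}B+\delta s)n_1.$$

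*(b) If $192\,\theta s\log d\le\delta^2$, then with probability at least $1-8e^{-\delta^2n_1/16}$, all thin $A,B$ satisfy*

$$\Phi^{\rm col}(A)\le(g(A)+\delta s)n_1,\qquad\Phi^{\rm row}(B)\le(g(B)+\delta s)n_1.$$

The next lemma shows that, in the Poisson limit, vectors in general position are the best choice.

**Lemma A.4.** *Let $\operatorname{rank}A\le s$, and let the rows of $A$ arrive at independent exponential times of mean one. Let $R_A(t)$ be the expected rank of the rows that have arrived by time $t$. Then for all $t>0$ and $\alpha\in(0,1)$,*

$$R_A(t)-R_A((1-\alpha)t)\le c_s(\alpha).$$

**Lemma A.5.** *The function $c_s$ is continuous on $(0,1)$, and $\max\{\alpha s/e,\ \alpha s-\sqrt s/2\}\le c_s(\alpha)\le\alpha s$.*

### A.2 Proof of Theorem 3.1

Set

$$\delta=\frac{\epsilon\alpha}{4e},\qquad s_0=\lceil\delta^{-2}\rceil,\qquad\eta=\frac{\delta^2}{192s_0},\qquad\theta=\frac{\eta}{\mu r\log d}.$$

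By Lemma A.5, $4\delta s\le\epsilon c_s(\alpha)$. It thus suffices to prove that $|h_s-c_s(\alpha)n_1|\le4\delta sn_1$.

Condition (7) gives $n_1\ge d\ge Cs$. For large $C$ it also gives the hypotheses of Lemma A.1, of Lemma A.3(a) and, when $s\le s_0$, of Lemma A.3(b). Moreover, $\mu r\theta\le1/3$ and $8\theta(r+s)\le16\eta s\le\delta s$.

*Lower bound.* We first find $m\le n_2$ for which (4) is at least $c_s(\alpha)-2\delta s$.

If $s\le s_0$, let $x_s$ attain the maximum in (5), and take $m=\lfloor x_s/p\rfloor$. By the Poisson limit theorem, (4) tends to $c_s(\alpha)$ as $p\to0$. Only finitely many values of $s$ are involved, and $p\le s_0/C$. So for large $C$ the claim holds, and $m\le n_2$ because $x_s\le d$.

If $s>s_0$, take $m=\lfloor s/p\rfloor\le n_2$ and let $Y\sim\mathrm{Bin}(m,p)$. Then

$$\mathbb E\min\{s,Y\}\ge mp-\mathbb E(Y-mp)_+\ge mp-\sqrt s/2.$$

The second term of (4) is at most $(1-\alpha)mp$. Hence (4) is at least $\alpha s-1-\sqrt s/2$. This is at least $c_s(\alpha)-2\delta s$, because $\sqrt s\le\delta s$.

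The terms of (3) are independent and lie in $[0,s]$. By Hoeffding's inequality, $h_s\ge(c_s(\alpha)-3\delta s)n_1$ with probability at least $1-e^{-2\delta^2n_1}$.

*Upper bound.* Let $L$ attain the maximum in (2). Since $h_s\ge0$, (8) gives $|\Delta(L)|\le|\Gamma(L)|\le2(r+s)n_1$. By Lemmas A.1 and A.2, there are thin $A,B$ with $\operatorname{rank}A+\operatorname{rank}B\le s$ and

$$h_s\le\Phi^{\rm col}(A)+\Phi^{\rm row}(B)+\delta sn_1.$$

If $s>s_0$, Lemmas A.3(a) and A.5 give $h_s\le(\alpha s+3\delta s)n_1\le(c_s(\alpha)+4\delta s)n_1$.

If $s\le s_0$, Lemma A.3(b) gives $h_s\le(g(A)+g(B)+3\delta s)n_1$. The block diagonal matrix $M=\operatorname{diag}(A,B)$ has rank at most $s$, and $g(M)=g(A)+g(B)$. Let

$$t=-\log(1-p),\qquad t'=-\log(1-(1-\alpha)p).$$

In Lemma A.4, the sets of rows that arrive by times $t$ and $t'$ are distributed as $W$ and $W^{\rm in}$. Therefore

$$g(M)=R_M(t)-R_M(t')\le c_s(1-t'/t).$$

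As $p\to0$, we have $1-t'/t\to\alpha$. By continuity, the right side is at most $c_s(\alpha)+\delta s$ for all $s\le s_0$, once $C$ is large. This proves the upper bound.

For large $C$, the failure probabilities sum to at most $Ce^{-n_1/C}$. ∎

### A.3 Proof of Theorem 3.2

(i) Let $(U,V,\Lambda)$ be an exact fit, and let $\omega\in\Lambda_*\setminus\Lambda$. Let $\mathbb F\subset\mathbb R$ be the field generated over $\mathbb K$ by the entries of $U$ and $V$. It contains the values of $X$ on $\Lambda_*\setminus\Lambda$. These values are algebraically independent, so they extend to a transcendence basis of $\mathbb F$ over $\mathbb K$.

In characteristic zero, a derivation extends to every algebraic extension. Hence there is a $\mathbb K$-derivation $\partial:\mathbb F\to\mathbb F$ with $\partial X_\omega=1$ that vanishes on the rest of this basis. It also vanishes on the inlier values, which lie in $\mathbb K$. Apply $\partial$ entrywise to the identity $UV^\top=X$ on $\Omega\setminus\Lambda$. On that set, $(\partial U)V^\top+U(\partial V)^\top$ then equals the indicator of $\omega$. So $\omega\in\Lambda^{\rm lev}$.

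(ii) By part (i), it suffices to exhibit an exact fit with $\Lambda=\Lambda_*$ and $\Lambda^{\rm lev}=\emptyset$. Pad a rank $r$ factorization of $L^*$ with zero columns. The range of (6) is then the restriction to $\Omega^{\rm in}$ of the tangent space $T=\{\dot UV_*^\top+U_*\dot V^\top\}$.

The set $\Omega^{\rm in}$ is a Bernoulli sample of rate $q=(1-\alpha)p$. By Theorem 4.1 of Candès and Recht (2009), if $qn_2\ge C_0\mu r\log n_1$, then with probability at least $1-3n_1^{-2}$,

$$\sum_{\omega\in\Omega^{\rm in}}Y_\omega^2\ge\frac q2\|Y\|_F^2\qquad\text{for all }Y\in T.$$

Incoherence gives $Y_\omega^2\le(2\mu r/n_2)\|Y\|_F^2$ for all $Y\in T$ and all $\omega$. Suppose some $Y\in T$ restricted to the indicator of an entry of $\Omega^{\rm in}$. The two bounds would then give $1\le4\mu r/(qn_2)$, which is false for large $C_0$. ∎

## Appendix B. Proofs of Lemmas A.1–A.5

We use the following bound of Rónyai et al. (2001). A list of $M$ polynomials of degree at most $b$ in $v$ variables has at most

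$$\binom{Mb+v}{v}\le\big(e(1+Mb/v)\big)^v\tag{9}$$

zero patterns. We also use the double sampling method of Vapnik and Chervonenkis (1971). By Chernoff's bound, if $d\ge 50$, two independent Bernoulli samples $E,E'$ of rate at most $p$ satisfy

$$\mathbb P\big(|E|+|E'|>4dn_1\big)\le e^{-2dn_1/3}\le e^{-n_1}.\tag{10}$$

### B.1 Proof of Lemma A.1

Let $E=\Omega^{\rm in}$ and $N=(1-\alpha)\theta^2dn_1$, so that $N\ge192(r+s)n_1\log d$. Suppose the conclusion fails. Then $D=L-L^*$ has rank at most $2r+s$ and more than $\theta^2n_1n_2$ nonzero entries, at most $N/8$ of which lie in $E$.

Let $E'$ be an independent copy of $E$. Given $E$, fix one such $D$. By Chernoff's bound, $E'$ contains at least $N/2$ nonzero entries of $D$ with probability at least $1/2$. So the failure probability is at most twice the probability that some $D$ of rank at most $2r+s$ satisfies

$$|\operatorname{supp}D\cap E|\le N/8,\qquad|\operatorname{supp}D\cap E'|\ge N/2.\tag{11}$$

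Condition on $E\cup E'$ and $E\cap E'$, with $|E|+|E'|\le4dn_1$. The entries of $D$ are quadratic polynomials in $v=(2r+s)(n_1+n_2)$ variables, where $n_1\le v\le4(r+s)n_1$. By (9), the number of possible sets $W=\operatorname{supp}D\cap(E\cup E')$ is at most

$$(e(1+8d))^v\le d^{2v}\le e^{N/24}.$$

Fix $W$. The number $w=|W\cap E|+|W\cap E'|$ is determined by the conditioning. The difference $|W\cap E'|-|W\cap E|$ is a sum of at most $w$ independent random signs. Event (11) forces $w\ge N/2$ and makes this difference at least $3w/5$. By Hoeffding's inequality, its probability is at most $e^{-9w/50}\le e^{-N/12}$.

A union bound and (10) bound the failure probability by $2(e^{-n_1}+e^{-N/24})\le4e^{-n_1}$. ∎

### B.2 Proof of Lemma A.2

Let $D=L-L^*$. Let $I$ be the set of rows of $D$ with at most $\theta n_2$ nonzero entries, and $J$ the set of columns with at most $\theta n_1$. Then $|I^c|\le\theta n_1$ and $|J^c|\le\theta n_2$.

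*Step 1: the block $L_{I,J}$ has rank at least $r$.* We look for an untouched minor, as in Shokrollahi et al. (1997), using volume sampling (Deshpande et al., 2006).

Draw a set $P$ of $r$ rows with probability $\det((U_*)_{P,\cdot})^2$. By the Cauchy–Binet formula this is a probability distribution, and $\mathbb P(i\notin P)=1-\|(U_*)_i\|^2$. Thus $\mathbb P(i\in P)\le\mu r/n_1$. Independently, draw a set $Q$ of $r$ columns in the same way from $V_*$. Then

$$\mathbb E\big[|P\setminus I|+|Q\setminus J|+\|D_{P,Q}\|_0\big]\le2\mu r\theta+(\mu r\theta)^2<1.$$

Hence some outcome of positive probability has $P\subseteq I$, $Q\subseteq J$ and $D_{P,Q}=0$. For this outcome, $L_{P,Q}=(U_*)_{P,\cdot}\,\Sigma\,(V_*)_{Q,\cdot}^\top$ is invertible.

*Step 2: splitting the surplus.* Define

$$\mathcal A=\{x\in\operatorname{colspan}(L_{\cdot,J}):x_I=0\},\qquad\mathcal B=\{y\in\operatorname{rowspan}(L_{I,\cdot}):y_J=0\}.$$

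Their dimensions are $\operatorname{rank}L_{\cdot,J}-\operatorname{rank}L_{I,J}$ and $\operatorname{rank}L_{I,\cdot}-\operatorname{rank}L_{I,J}$. The Frobenius rank inequality gives

$$\operatorname{rank}L_{\cdot,J}+\operatorname{rank}L_{I,\cdot}\le\operatorname{rank}L+\operatorname{rank}L_{I,J}.$$

Together with Step 1, this yields $\dim\mathcal A+\dim\mathcal B\le\operatorname{rank}L-\operatorname{rank}L_{I,J}\le s$.

*Step 3: a small field of definition.* Let $J_0\subseteq J$ index a column basis of $L_{\cdot,J}$, and let $I_0\subseteq I$ index a row basis of $L_{I,\cdot}$. Let $\mathbb F$ be generated over $\mathbb K$ by the entries of

$$D_{I,J},\qquad L_{I^c,J^c},\qquad L_{I^c,J_0},\qquad L_{I_0,J^c}.$$

A matrix $M$ with row basis $P$ and column basis $Q$ equals $M_{\cdot,Q}M_{P,Q}^{-1}M_{P,\cdot}$. Its entries are therefore rational functions of the nonzero entries of these bases.

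The block $D_{I,J}$ has rank at most $2r+s$, and all its rows and columns are sparse. So it contributes at most $(2r+s)\theta(n_1+n_2)$ generators. The second block contributes at most $(r+s)\theta(n_1+n_2)$, and so do the last two together. Hence

$$\operatorname{trdeg}_{\mathbb K}\mathbb F\le8\theta(r+s)n_1.$$

The matrices $L_{I,J}$, $L_{\cdot,J_0}$ and $L_{I_0,\cdot}$ have entries in $\mathbb F$. Since $\mathcal A=\{L_{\cdot,J_0}c:L_{I,J_0}c=0\}$, it has a basis with entries in $\mathbb F$. Let $A$ have this basis as its columns, and define $B$ likewise from $\mathcal B$. The matrix $A$ vanishes on $I$ and $B$ vanishes on $J$, so both are thin.

*Step 4: the remaining freedom.* Fix $j\in J$. The system $L_{I,J_0}c=L_{I,j}$ has coefficients in $\mathbb F$ and is solvable over $\mathbb R$. It thus has a solution $c$ over $\mathbb F$. The vector $o=L_{\cdot,J_0}c$ has entries in $\mathbb F$, and $L_{\cdot,j}-o\in\mathcal A$. So $L_{\cdot,j}=o+Az$ for some real vector $z$.

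Let $W_j=(\Omega^{\rm in}\setminus\Delta(L))_{(\cdot,j)}$. For $i\in W_j$ we have $\langle A_i,z\rangle=L^*_{ij}-o_i\in\mathbb F$. Extend a basis among $\{A_i:i\in W_j\}$ to a basis among $\{A_i:i\in\Omega_{(\cdot,j)}\}$. Adjoin to $\mathbb F$ the number $\langle A_i,z\rangle$ for each added vector. The resulting field contains all observed entries of $L$ in column $j$. Since $A$ vanishes on $I$, the number of adjoined elements is

$$\operatorname{rk}_A(\Omega_{(\cdot,j)})-\operatorname{rk}_A(W_j)\le\operatorname{rk}_A(\Omega_{(\cdot,j)})-\operatorname{rk}_A(\Omega^{\rm in}_{(\cdot,j)})+|\Delta(L)\cap(I^c\times\{j\})|.$$

The same argument applies to each row $i\in I$, with $B$ and $\Delta(L)\cap(\{i\}\times J^c)$.

Every entry lies in a column of $J$, in a row of $I$, or in $I^c\times J^c$. The blocks $I^c\times J$ and $I\times J^c$ are disjoint, so each element of $\Delta(L)$ is counted at most once. The first inequality in (8) now gives

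$$|\Gamma(L)|\le8\theta(r+s)n_1+\Phi^{\rm col}(A)+\Phi^{\rm row}(B)+|\Delta(L)|.\qquad∎$$

### B.3 Proof of Lemma A.3

We treat $\Phi^{\rm col}$. The argument uses only that this sum has at most $n_1$ independent terms. It therefore applies to $\Phi^{\rm row}$ as well, after padding $B$ with zero rows. Padding with zero columns, we may assume that $A$ has exactly $s$ columns.

*Counting bases.* The *greedy basis* of a set $W\subseteq[n_1]$ is obtained by scanning $W$ in increasing order and keeping each index that raises $\operatorname{rk}_A$. Fix a list of sets of total size at most $8dn_1$. We claim that, as $A$ ranges over thin matrices, the list of their greedy bases takes at most

$$\exp(12\,\theta sn_1\log d)\tag{12}$$

values.

Let $\ell=\lceil\theta n_1\rceil$. Since $\theta n_1\ge1$, we have $\ell\le2\theta n_1$. There are at most $(e/\theta)^\ell\le d^{2\ell}$ ways to choose $\ell$ rows that contain the support of $A$. Each choice leaves $\ell s$ variables.

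The greedy bases are determined by the ranks of at most $8dn_1$ prefixes. The rank of a prefix $W'$ is determined by which coefficients of the characteristic polynomial of $A_{W',\cdot}^\top A_{W',\cdot}$ vanish. These are $s$ polynomials of degree at most $2s$. By (9), the number of possibilities is at most $(e(1+16ds/\theta))^{\ell s}\le d^{4\ell s}$. The total is at most $d^{6\ell s}$, which proves (12).

*Part (a).* Condition on $\Omega$, with $|\Omega|\le4dn_1$. Let $G\subseteq\Omega$ be the union of the greedy bases of its columns. Then $|G|\le n_1\operatorname{rank}A\le sn_1$. The inliers of a basis index independent vectors, so $\Phi^{\rm col}(A)\le|G\cap\Lambda_*|$.

For fixed $G$, this count is $\mathrm{Bin}(|G|,\alpha)$. It exceeds $\alpha|G|+\delta sn_1$ with probability at most $e^{-2\delta^2sn_1}$. By (12), there are at most $e^{\delta^2sn_1}$ sets $G$. A union bound over these sets, for both the columns and the rows, together with (10) gives (a).

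*Part (b).* Write $\Phi^{\rm col}(A)=\sum_j\phi_j(A)$, and let $\phi_j'(A)$ be the same terms for an independent copy $(\Omega',\Lambda_*')$ of $(\Omega,\Lambda_*)$. Each term lies in $[0,s]$ and has mean $g(A)$.

For fixed $A$, Hoeffding's inequality gives $\sum_j\phi_j'(A)\le(g(A)+\delta s/2)n_1$ with probability at least $1-e^{-\delta^2n_1/2}\ge1/2$. So the failure probability is at most twice the probability that some thin $A$ satisfies

$$\sum_j\big(\phi_j(A)-\phi'_j(A)\big)>\delta sn_1/2.\tag{13}$$

Swapping the $j$-th columns of the two samples, independently for each $j$ with probability $1/2$, preserves their joint law. We may thus insert independent random signs into (13).

Condition on both samples, with $|\Omega|+|\Omega'|\le4dn_1$. The observed sets and inlier sets of all their columns have total size at most $8dn_1$. By (12), the vector of differences in (13) takes at most $e^{\delta^2n_1/16}$ values. For each value, the signed sum exceeds $\delta sn_1/2$ with probability at most $e^{-\delta^2n_1/8}$. With (10), the failure probability is at most $4e^{-\delta^2n_1/16}$. Adding the same bound for the rows gives (b). ∎

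### B.4 Proof of Lemma A.4

Write $\beta=1-\alpha$, and let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. Since $\psi_s(x)=\sum_{\ell\le s}\mathbb P(\xi_1+\dots+\xi_\ell\le x)$,

$$c_s(\alpha)=\max_{x>0}\sum_{\ell=1}^s\mathbb P(\beta x<\xi_1+\dots+\xi_\ell\le x).\tag{14}$$

In particular, $c_s$ is nondecreasing in $s$, with $c_0=0$. We may therefore assume that $\operatorname{rank}A=s\ge1$.

*Step 1: reduction to waiting times.* The span of the arrived rows is a continuous time Markov chain. Its jump rate is the number of rows outside the current span, which decreases along every trajectory. Given the sequence of spans, the holding times are thus independent exponential variables with nondecreasing means. After rescaling time so that $t=1$, it suffices to show that

$$H(\tau):=\sum_{\ell=1}^s\mathbb P(\beta<T_\ell\le1)\le c_s(\alpha),\qquad T_\ell=\sum_{i\le\ell}\tau_i\xi_i,$$

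whenever $0\le\tau_1\le\dots\le\tau_s\le\infty$.

We use induction on $s$. No $T_\ell$ has an atom at $\beta$ or at $1$, so $H$ is continuous on this compact set. Let $\tau$ be a maximizer. If $\tau_1=0$ or $\tau_s=\infty$, one term drops out, and $H(\tau)\le c_{s-1}(\alpha)\le c_s(\alpha)$. If all the $\tau_i$ are equal, the bound is (14). It remains to exclude the case

$$0<\tau_1\le\dots\le\tau_m<\tau_{m+1}=\dots=\tau_s<\infty,\qquad1\le m<s.$$

*Step 2: optimality conditions.* Let $u_i$ be the density of $\tau_i\xi_i$, and let $f_\ell=u_1*\dots*u_\ell$ be that of $T_\ell$. Define

$$F_i=\sum_{\ell=i}^sf_\ell,\qquad w_i=\tau_i\,u_i*F_i,\qquad a=\sum_{i\le m}w_i,\qquad b=\sum_{j>m}w_j.$$

We have $\partial_{\tau_i}(1-e^{-t/\tau_i})=-(u_i*u_i)(t)$. Convolving with the other densities gives $\partial_{\tau_i}\mathbb P(T_\ell\le t)=-(u_i*f_\ell)(t)$ for $\ell\ge i$. Hence $\tau_i\,\partial_{\tau_i}H=w_i(\beta)-w_i(1)$.

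Each of the blocks $(\tau_1,\dots,\tau_m)$ and $(\tau_{m+1},\dots,\tau_s)$ can be multiplied by any factor near one without violating the ordering. At a maximizer, therefore,

$$a(\beta)=a(1),\qquad b(\beta)=b(1).\tag{15}$$

*Step 3: the ratio $b/a$ is nondecreasing.* Consider integrable functions that are positive on $(0,\infty)$ and zero elsewhere. Write $f\preceq\tilde f$ if $\tilde f/f$ is nondecreasing on $(0,\infty)$. We use three standard facts (Karlin, 1968).

1. Convolutions and tail integrals of log-concave functions are log-concave.
2. If $f$ is log-concave, then $f\preceq f*u$ for every $u$. Indeed, $f(t-x)/f(t)$ is nondecreasing in $t$ for each $x\ge0$.
3. If $f\preceq\tilde f$ and $u$ is log-concave, then $f*u\preceq\tilde f*u$.

To verify the third fact, let $t<t'$. The difference $(f*u)(t)\,(\tilde f*u)(t')-(f*u)(t')\,(\tilde f*u)(t)$ equals

$$\iint_{x<y}\big[f(x)\tilde f(y)-f(y)\tilde f(x)\big]\big[u(t-x)u(t'-y)-u(t'-x)u(t-y)\big]\,dx\,dy,$$

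and both brackets are nonnegative.

Fix $i\le m<j$. By the first two facts, $f_1\preceq\dots\preceq f_s$. Hence $f_\ell/F_j$ is nonincreasing for every $\ell<j$, which gives $F_i\preceq F_j$.

Next, let $\lambda=1/\tau_s$. Since $\tau_j=\dots=\tau_s$, the function $F_j$ is the convolution of $f_{j-1}$ with

$$\sum_{\nu=1}^{s-j+1}u_s^{*\nu}(t)=\lambda\,\mathbb P\big(\mathrm{Poi}(\lambda t)\le s-j\big),\qquad t>0.$$

This is a multiple of the tail integral of a log-concave gamma density. So $F_j$ is log-concave.

Finally, $u_i$ is log-concave, and $u_i\preceq u_j$ because $\tau_i<\tau_j$. Two applications of the third fact give

$$u_i*F_i\ \preceq\ u_i*F_j\ \preceq\ u_j*F_j .$$

Thus $w_i/w_j$ is nonincreasing. Summing over $i\le m$ shows that $w_j/a$ is nondecreasing. Summing over $j>m$ shows the same for $b/a$.

*Step 4: conclusion.* By (15) and Step 3, $b/a$ is a positive constant on $[\beta,1]$. Both $a$ and $b$ are real analytic on $(0,\infty)$, so $b/a$ equals this constant on all of $(0,\infty)$. However, as $t\to0$, $w_i(t)$ is of exact order $t^i$. So $b(t)/a(t)$ is of order $t^m$ and tends to zero, a contradiction. ∎

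### B.5 Proof of Lemma A.5

Again let $\beta=1-\alpha$. The function $\psi_s$ is concave and increasing, with $\psi_s(0)=0$ and $\psi_s(x)\le\min\{s,x\}$. Concavity gives $\psi_s(\beta x)\ge\beta\psi_s(x)$, so $c_s(\alpha)\le\alpha s$. It also gives

$$0\le\partial_\beta\,\psi_s(\beta x)\le\psi_s(\beta x)/\beta\le s/\beta,$$

uniformly in $x$. Hence $c_s$ is continuous.

Next, $\psi_s(s)=s-\tfrac12\mathbb E|\mathrm{Poi}(s)-s|\ge s-\sqrt s/2$. Taking $x=s$ in (5) gives $c_s(\alpha)\ge\alpha s-\sqrt s/2$.

Finally, apply Lemma A.4 to the $s\times s$ identity matrix at $t=1$. This gives

$$c_s(\alpha)\ge s\big(e^{-\beta}-e^{-1}\big)=\frac se\,(e^\alpha-1)\ge\frac{\alpha s}{e}.\qquad∎$$
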